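# Sobolev Descent and Hilbert's Three Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

Without regularization, Sobolev descent decreases the MMD at the exact rate $e^{-t}$ for as long as the derivative Gramian of the particles stays invertible. We ask for which features it does stay invertible, and answer this for polynomials of even degree $2k$ on $\mathbb R^d$. If $d=1$, $2k=2$ or $(d,2k)=(2,4)$, almost every sufficiently large cloud with nondegenerate moments converges and matches the target moments exactly. In every other case, and for every target, an open set of such clouds collapses in finite time. This is the same list as in Hilbert's theorem on sums of squares. For $d\ge7$ and $2k\ge4$ we construct smooth sources whose samples collapse with probability exponentially close to one. For Fourier features on the circle we prove convergence with the optimal order of particles.

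## 1 Introduction

We study whether the particles of Sobolev descent can always finish their journey. The method, due to Mroueh, Sercu and Raj [1], moves a cloud along the gradient of a critic. The critic is obtained by inverting the Kernel Derivative Gramian Embedding (KDGE) of the current cloud.

The exponential convergence of the unregularized descent in [1, Section 3.1] assumes that the KDGE is nonsingular at all times. The descent itself changes this matrix, so the assumption cannot be checked on the data. The recent global guarantee for the regularized descent [2] also involves a condition along the trajectory.

We decide when the assumption holds for the polynomial kernel $(1+\langle x,y\rangle)^{2k}$. Our starting point is that a generic trajectory can fail in only one way: *all but a bounded number of particles condense on the local maxima, possibly degenerate, of a single polynomial*. The moments of the cloud travel along a segment, so they stay nondegenerate. The question therefore becomes algebraic. Must the local maxima of a polynomial be zeros of some nonnegative polynomial of the same degree?

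We recall the descent in Section 2 and state the classification in Section 3. Section 4 discusses earlier work, and Section 5 gives an explicit particle count for Fourier features. All proofs are in the Supplementary Material.

## 2 Sobolev Descent with Polynomial Features

**Features and Embeddings.** Let $\mathcal P$ be the space of real polynomials of degree at most $2k$ on $\mathbb R^d$. Let $\Phi=(\Phi_1,\dots,\Phi_m)$ be a basis of $\mathcal P$ modulo constants. We write $\boldsymbol u\in\mathbb R^m$ for the coefficients of $u\in\mathcal P$. As in [1], set
$$\boldsymbol\mu(\nu)=\int\Phi\,d\nu,\qquad D(\nu)_{ij}=\int\langle\nabla\Phi_i,\nabla\Phi_j\rangle\,d\nu,\qquad \mathrm{MMD}(\nu,\nu')=\|\boldsymbol\mu(\nu)-\boldsymbol\mu(\nu')\|.$$
A target is a probability measure $\nu_p$ with finite moments of order $2k$, and $\boldsymbol\mu_p=\boldsymbol\mu(\nu_p)$. A cloud $X=(x_1,\dots,x_N)$ has empirical measure $\nu_X$. We put $F(X)=\boldsymbol\mu(\nu_X)$ and $D(X)=D(\nu_X)$.

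**Continuous Descent.** The unregularized descent is
$$\dot x_i=\nabla u_t(x_i),\qquad \boldsymbol u_t=D(X_t)^{-1}\big(\boldsymbol\mu_p-F(X_t)\big).\tag{1}$$
It does not depend on the choice of basis. On its maximal interval of existence $[0,T)$,
$$F(X_t)=e^{-t}F(X_0)+(1-e^{-t})\boldsymbol\mu_p.\tag{2}$$
Since $|x|^2\in\mathcal P$, the particles stay bounded. Thus $T$ can be finite only if the KDGE degenerates.

We say that the descent *breaks down* if $T<\infty$. It *converges* if $T=\infty$ and $X_t$ has a limit $X^*$. In that case the MMD decays as $e^{-t}$, and $X^*$ is an equal-weight cubature rule for $\nu_p$, exact on $\mathcal P$.

**Definition 1 (Nondegenerate Moments).** For $\boldsymbol z\in\mathbb R^m$, let $L_{\boldsymbol z}$ be the linear functional on $\mathcal P$ with $L_{\boldsymbol z}(1)=1$ and $L_{\boldsymbol z}(\Phi_j)=z_j$. Define
$$\mathcal M=\{\boldsymbol z:\ L_{\boldsymbol z}(f)>0\text{ for every nonzero }f\in\mathcal P\text{ with }f\ge0\}.$$

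The set $\mathcal M$ is open and convex. It contains the moment vector of every density with finite moments of order $2k$.

**Definition 2 (Hilbert's Cases).** These are $d=1$, $2k=2$, and $(d,2k)=(2,4)$. They are exactly the cases in which every nonnegative element of $\mathcal P$ is a sum of squares [6].

## 3 Convergence and Breakdown

**Theorem 1 (Classification).**

*(a) In Hilbert's cases, for every compact $K\subset\mathcal M$ there is $N_0$ with the following property. If $N\ge N_0$ and $\boldsymbol\mu_p\in K$, the descent converges from Lebesgue almost every $X_0$ with $F(X_0)\in K$.*

*(b) In all other cases, for every target there is a compact $K\subset\mathcal M$ with the following property. For all large $N$, there is a nonempty open set of clouds $X_0$, with $F(X_0)\in K$ and $D(X_0)$ invertible, from which the descent breaks down.*

**Corollary 1 (Sampled Sources).** *In Hilbert's cases, let $\boldsymbol\mu_p\in\mathcal M$. Draw $x_1,x_2,\dots$ independently from any density with finite moments of order $2k$. Almost surely, for all large $N$, the descent converges from $(x_1,\dots,x_N)$.*

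The source and target may be far apart, have disjoint supports, and have any number of modes.

**Remark 1.** The words "almost every" are needed. Take $d=1$, $2k=4$, a standard Gaussian target, and particles stacked equally on four distinct points. The KDGE is invertible, and the stacks never split. But four equally weighted numbers with mean zero and variance one have fourth moment below $3$. So the descent breaks down.

The regularized descent replaces $D$ by $D+\lambda I$ in (1).

**Corollary 2 (Small Regularization).** *For almost every $\boldsymbol\mu_p$, if (1) converges from $X_0$, then for all sufficiently small $\lambda>0$ the regularized descent from $X_0$ drives the MMD to zero exponentially fast.*

### 3.1 Condensation on Local Maxima

Define the set of *weak maxima* of a polynomial $u$ by
$$M(u)=\{x:\ \nabla u(x)=0,\ \nabla^2u(x)\preceq0\}.$$

**Proposition 1 (Structure of Breakdown).** *Fix any $d$, $k$, target, and $N\ge m$. For almost every $X_0$, the matrix $D(X_0)$ is invertible and $X_t$ has a limit $X^*$ as $t\to T$. If moreover $T<\infty$, there is a nonconstant $u\in\mathcal P$ such that:*

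1. *every $x_i^*$ is a critical point of $u$;*
2. *at most $m-1$ particles lie outside $M(u)$, and no two of these coincide.*

We call the particles outside $M(u)$ *strays*. They are few, but a stray at distance $N^{1/2k}$ still contributes to the top moments. To account for this, write $f_j$ for the homogeneous part of degree $j$ of a polynomial $f$, and let
$$I(u)=\{\xi\in S^{d-1}:\ \nabla u_{2k}(\xi)=0\}.$$

**Case 1: Hilbert's Cases.** Here condensation would force the moments toward the boundary of $\mathcal M$, which (2) forbids.

**Proposition 2.** *In Hilbert's cases, for every nonconstant $u\in\mathcal P$ there is a nonzero polynomial $Q$ of degree at most $k$ such that $Q=0$ on $M(u)$ and $Q_k=0$ on $I(u)$.*

**Case 2: All Other Cases.** Call a finite set *norming* if no nonzero nonnegative element of $\mathcal P$ vanishes on it. Call $u\in\mathcal P$ a *trap* if it has a norming set of nondegenerate local maxima.

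**Proposition 3.** *Outside Hilbert's cases, traps exist.*

After rescaling a trap $u$, the target gives it a larger mean than a cloud spread evenly over these maxima. By (2), the mean of $u$ over such a cloud must keep increasing. The particles can only climb to the nearby summits, and they run out of room in finite time.

### 3.2 Breakdown from Smooth Sources

The open set in Theorem 1(b) may be small. In higher dimension we show that breakdown can be typical. The population descent from a compactly supported $\nu_q$ is defined by moving every point of its support according to (1), with $\nu_{X_t}$ replaced by the transported measure.

**Theorem 2 (Typical Breakdown).** *Suppose $k\ge2$ and $k^d\ge\binom{2k-1+d}{d}$. This holds for all $k\ge2$ when $d\ge7$. For every target there is a source $\nu_q$ with a smooth compactly supported density such that:*

1. *the population descent from $\nu_q$ breaks down;*
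2. *the descent from $N\ge m$ independent samples of $\nu_q$ breaks down with probability at least $1-Ce^{-cN}$, where $C,c>0$ do not depend on $N$.*

## 4 Relation to Previous Work

The closest convergence result is that of Tian, Sriperumbudur, Gretton and Chen [2]. For $\lambda>0$ they prove exponential decay up to a residual, which they quantify under a source condition along the trajectory. Their growth assumptions allow polynomial kernels only up to degree two. The global guarantees of Arbel et al. [3] for MMD flow are also conditional. Chizat et al. [4] treat Riesz kernels on the torus, globally in the Coulomb case and locally for smoother kernels. Moment Guided Diffusion [5] inverts the same Gramian along a different moment curve. It is solved explicitly for quadratic features, and existence along a general moment curve is assumed. The quadratic case of Theorem 1 is elementary. To our knowledge the other cases are new.

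Legat, Yuan and Parrilo [7] showed that low-rank univariate sum-of-squares problems have no spurious minima. Blekherman, Sinn, Velasco and Zhang [8] studied extensions to varieties of minimal degree. Their unknowns are polynomial factors, whereas ours are the atoms of a measure. Hilbert's list also governs sos-convexity [9]. Our proofs do not use Hilbert's theorem.

We borrow several tools. Equation (1) is an underdetermined Newton flow [11], and applying Sard's theorem to the direction of the residual is Smale's device [10]. We use the talweg argument associated with Kurdyka [12] and the saddle avoidance argument of [13]. Proposition 2 refines the index count of Durfee et al. [15], which bounds the local extrema of a generic plane quartic by five. Our trap in three variables is modeled on the quartics with ten zeros in [17]. Theorem 2 adapts Harris's uniform position argument [18].

## 5 Fourier Features and the Number of Particles

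The kernel experiments in [1] use Fourier features. On the circle $\mathbb R/2\pi\mathbb Z$, take the $m=2k$ features $\cos jx,\sin jx$ with $1\le j\le k$. Define
$$\kappa(\nu)=\sup_g\frac{\int|g'|\,dx}{2\int g\,d\nu},$$
where $g$ runs over nonzero nonnegative trigonometric polynomials of degree at most $k$.

Kane [19] proved by a topological argument that an equal-weight quadrature with $N$ nodes exists whenever $N>\kappa(\nu_p)$. Gilboa and Peled [20] showed that this is optimal up to constants for doubling densities. Sobolev descent finds such a quadrature under the same bound, once the starting cloud satisfies it too.

**Theorem 3 (Convergence at Kane's Bound).** *If $N>\kappa(\nu_p)$, the descent converges from almost every $X_0$ with $\kappa(\nu_{X_0})\le N$. The latter condition holds whenever all gaps between neighboring particles are at most $1/k$.*

*If the source and target have densities at least $\alpha>0$, then $N\ge C\alpha^{-1}k\log(2k/\delta)$ independent samples give convergence with probability at least $1-\delta$. Here $C$ is an absolute constant.*

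## 6 Conclusion

For polynomial features of even degree, the nonsingularity assumption of Sobolev descent holds generically exactly in Hilbert's cases. Outside them, the descent can concentrate the cloud on the local maxima of a polynomial and stop. Our results concern continuous time, and the threshold $N_0$ in Theorem 1 is not explicit. We leave open odd degrees, the population version of Theorem 1(a), and typical breakdown outside the range of Theorem 2.

---

# Supplementary Material

## A Structure of Breakdown

**Proof of Proposition 1.** Give the space of clouds the metric $\|V\|^2=\frac1N\sum|v_i|^2$. Then $dF^*\boldsymbol u=(\nabla u(x_i))_i$ and $D=dF\,dF^*$. So the velocity in (1) is the solution of minimum norm of $dF(V)=\boldsymbol\mu_p-F$.

*Generic starts.* The kernel of $D(X)$ consists of the features whose gradient vanishes at every particle. While this kernel is nonzero, a new particle can be placed so as to shrink it. Hence $\det D\not\equiv0$ for $N\ge m$, and $D$ is invertible almost everywhere.

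Put $r=\|F-\boldsymbol\mu_p\|$ and $\theta=(F-\boldsymbol\mu_p)/r$. Starts with $r=0$ are stationary, so we work on $\{r>0\}$. The map $\theta$ into $S^{m-1}$ is a submersion wherever $D$ is invertible. By Sard's theorem, $\theta_0=\theta(X_0)$ is therefore a regular value of $\theta$ for almost every $X_0$. For such a start, $S=\theta^{-1}(\theta_0)$ is a smooth semialgebraic manifold of codimension $m-1$, with
$$T_XS=\{V:\ dF(V)\in\mathbb R\theta_0\}.$$

*A gradient flow.* By (2), the trajectory stays in $S$. On $S$, the map $dF$ is onto modulo $\theta_0$. Hence $D$ is singular exactly at the critical points of $r|_S$. Elsewhere the velocity is the shortest $V\in T_XS$ with $dr(V)=-r$, namely
$$V=-r\,\nabla_Sr/\|\nabla_Sr\|^2.$$
The descent is thus a time change of the negative gradient flow of $r$ on $S$.

*Finite length.* For each value $\rho$ of $r$ along the trajectory, the level set $F^{-1}(\boldsymbol\mu_p+\rho\theta_0)$ is nonempty and compact. By semialgebraic choice [21], there is a semialgebraic curve $\gamma(\rho)$ minimizing $\|\nabla_Sr\|$ on this level set. The curve is bounded. It consists of finitely many $C^1$ pieces with monotone coordinates, so $\int\|\gamma'\|\,d\rho<\infty$.

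Differentiating $r(\gamma(\rho))=\rho$ gives $1\le\|\nabla_Sr(\gamma)\|\,\|\gamma'\|$. The length of the trajectory is therefore
$$\int\frac{d\rho}{\|\nabla_Sr(X)\|}\le\int\|\gamma'\|\,d\rho<\infty.$$
So $X^*$ exists. If $T<\infty$, then $X^*\in S$, and it is a critical point of $r|_S$, since otherwise the solution would continue.

*Saddles are avoided.* Suppose the Hessian of $r|_S$ has a negative eigenvalue at a critical point. The time-one map of the gradient flow then has an expanding eigenvalue there. By the center-stable manifold theorem [14, Theorem III.7], the point has a neighborhood in which the points whose forward orbits never leave lie in a submanifold of positive codimension.

Countably many such neighborhoods cover all these critical points, and flow maps pull null sets back to null sets. So the starts converging to such points form a null set in $S$. The union of these sets over all regular values $\theta_0$ is Borel. Fubini's theorem in submersion charts of $\theta$ shows that it is Lebesgue null. We may therefore assume that $r|_S$ has positive semidefinite Hessian at $X^*$.

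*The limiting critic.* At $X^*$, the image of $dF$ is a hyperplane not containing $\theta_0$. Choose a normal $\boldsymbol u$ with $\langle\boldsymbol u,\theta_0\rangle=-1$. Then $dF^*\boldsymbol u=0$, which is assertion 1.

The function $G(X)=\frac1N\sum u(x_i)$ has $dG(X^*)=0$, and $G+r$ is constant on $S$. Consequently
$$\sum_i v_i^\top\nabla^2u(x_i^*)\,v_i\le0\qquad\text{for all }V\in T_{X^*}S=\ker dF.\tag{3}$$
This subspace has codimension $m-1$, so at most $m-1$ of the Hessians have a positive eigenvalue. If two such particles coincided, moving them in opposite directions along a positive eigenvector would give $V\in\ker dF$ violating (3). ∎

The same proof applies to Fourier features on the circle, viewing $(S^1)^N$ as a compact algebraic subset of $\mathbb R^{2N}$.

## B Convergence in Hilbert's Cases

**Lemma 1.** *A univariate polynomial $u$ of degree $n\ge1$ satisfies $2|M(u)|\le n$. A nonconstant trigonometric polynomial of degree at most $k$ satisfies $|M(u)|\le k$.*

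**Proof.** Each point of $M(u)$ is either a multiple zero of $u'$ or a simple downward crossing. The total multiplicity of the zeros strictly between consecutive simple downward crossings is odd. Counting multiplicities, $u'$ therefore has at least $2|M(u)|-1$ zeros on the line, and at least $2|M(u)|$ on the circle. ∎

**Proof of Proposition 2.** Write $M=M(u)$ and $I=I(u)$.

If $k=1$, take any nonzero partial derivative of $u$.

If $d=1$, take $Q=\prod_{a\in M}(x-a)$. When $\deg u=2k$, we have $\deg Q\le k$ and $I$ is empty. Otherwise $\deg Q<k$, so $Q_k=0$.

Now let $d=k=2$, with coordinates $(x,y)$. The claim is invariant under affine changes of coordinates. If $M$ lies in a line, the equation of that line serves as $Q$.

*Degree at most three.* By Lemma 1, $u$ is constant on every line through two points of $M$. If $M$ contained the vertices of a triangle, $u$ would be a constant plus a nonzero multiple of the product of its three sides. The vertices would then be nondegenerate saddles. So $M$ lies in a line.

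*Degree four, with $u_x$ and $u_y$ not coprime.* If $u$ depends on a single linear coordinate, use the univariate $Q$. Otherwise no directional derivative of $u$ vanishes identically. Let $P$ be an irreducible common factor of $u_x$ and $u_y$ over $\mathbb C$. Then $u$ equals a constant $c$ on the complex curve $P=0$, and $P^2$ divides $u-c$. There are three possibilities.

- *$P$ is not proportional to a real polynomial.* Then $P\bar P$ divides $u_x$. So $P$ is affine and $u_x=P\bar PA$, with $A$ real and affine. Take $Q=A\operatorname{Re}P$. It vanishes at the real zeros of $u_x$. On $I$ we have $|P_1|^2A_1=0$, hence $Q_2=0$.

- *$P$ is real and affine.* Choose coordinates with $P=y$, so that $u=c+y^2R$. Take $Q=yR_x$. Both requirements follow from $u_x=y^2R_x$.

- *$P$ is real and quadratic.* Then $u=c+\gamma P^2$ with $\gamma\ne0$ real. If $M\subset\{P=0\}$, take $Q=P$. Euler's identity gives $u_4=0$ on $I$, so $P_2=0$ there. Otherwise we claim that $M\subset\{\nabla P=0\}$, which lies in a line. For $\gamma>0$, this holds because the Hessian at a zero of $P$ is $2\gamma\nabla P\nabla P^\top$. For $\gamma<0$, a point $z\in M$ with $P(z)\neq0$ satisfies $\nabla P(z)=0$ and $P(z)\nabla^2P\succeq0$. Then $P$ has no real zeros, and the claim follows.

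*Degree four, with $u_x$ and $u_y$ coprime.* All complex critical points are isolated. Let $b$ be the number of real multiple projective roots of $u_4$, so that $I$ consists of $b$ antipodal pairs. It suffices to show $|M|+b\le5$, since polynomials of degree at most two form a space of dimension six.

Take a small real perturbation $\tilde u$ whose leading form has simple roots, $\varrho\ge2b$ of them real. After adding a small generic linear term, Bézout's theorem gives nine nondegenerate complex critical points. Suppose they comprise $e$ real extrema, $s$ real saddles and $j$ conjugate pairs. The gradient of $\tilde u_4$ has winding number $1-\varrho$ on the unit circle. Therefore
$$e+s+2j=9,\qquad e-s=1-\varrho,\qquad\text{so}\qquad e+j\le5-b.$$

A point $z\in M$ of complex multiplicity $n_z$ splits into $n_z$ critical points of $\tilde u$. If all were real saddles, the local degree of $\nabla u$ at $z$ would be $-n_z$. The Eisenbud–Levine inequality [16] bounds the absolute local degree of a planar germ of finite multiplicity $n_z$ by $\sqrt{n_z}$. Thus $n_z=1$ and $z$ would be a nondegenerate saddle, contradicting $z\in M$. Each point of $M$ therefore produces its own extremum or conjugate pair, and $|M|\le e+j\le 5-b$. ∎

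**Proof of Theorem 1(a).** Replace $K$ by its convex hull. Suppose the claim fails for infinitely many $N$. Proposition 1 and (2) give clouds $X^N$ with $F(X^N)\in K$, and polynomials $u^N$ satisfying assertions 1 and 2. Normalize $\|\boldsymbol u^N\|=1$ and pass to a subsequence with $\boldsymbol u^N\to\boldsymbol u$. Let $Q$ be given by Proposition 2 for $u$, and fix $\varepsilon>0$.

There is $R$ such that, for large $N$, every critical point $x$ of $u^N$ with $|x|\ge R$ satisfies $Q(x)^2\le\varepsilon|x|^{2k}$. Otherwise there would be violating critical points with $N\to\infty$, $|x|\to\infty$ and $x/|x|\to\xi$. Dividing $\nabla u^N(x)=0$ by $|x|^{2k-1}$ would give $\xi\in I(u)$, although $Q_k(\xi)^2\ge\varepsilon$.

Limits of points of $M(u^N)$ belong to $M(u)$. Hence, for large $N$, we also have $Q^2\le\varepsilon$ on $M(u^N)\cap\{|x|\le R\}$. Only the strays in this ball remain, so
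$$\min_{\boldsymbol z\in K}L_{\boldsymbol z}(Q^2)\le\frac1N\sum_iQ(x_i^N)^2\le\varepsilon\max_{\boldsymbol z\in K}L_{\boldsymbol z}(1+|x|^{2k})+\frac mN\max_{|x|\le R}Q^2.$$
The left side is positive. Letting $N\to\infty$ and then $\varepsilon\to0$ gives a contradiction. ∎

**Proof of Corollary 1.** Let $K$ consist of $\boldsymbol\mu_p$ and a small closed ball around the source moments. By the strong law of large numbers, $F(X_0)\in K$ for all large $N$. For each $N$, the exceptional null set in Theorem 1(a) has probability zero. ∎

**Proof of Corollary 2.** By Sard's theorem we may assume that $\boldsymbol\mu_p$ is a regular value of $F$. Then $D\succeq\sigma I$, for some $\sigma>0$, on a ball of radius $2\rho$ around the limit $X^*$. For $\lambda\le\sigma$, the regularized descent satisfies $\dot r\le-r/2$ and $\|\dot X\|\le r/\sqrt\sigma$ in that ball. A trajectory that comes within $\rho$ of $X^*$ with $r<\rho\sqrt\sigma/2$ therefore stays in the ball forever. The unregularized trajectory reaches this open set in finite time. By continuous dependence, so does the regularized one for small $\lambda$. ∎

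## C Construction of Traps

We use two elementary facts.

First, a small perturbation of a norming set is norming. This follows from the compactness of the set of nonnegative polynomials of norm one.

Second, suppose that near a point $b$, the gradient of $u_0$ vanishes along a smooth curve $\Gamma$ and the Hessian is negative definite transversally. We call $\Gamma$ a *ridge*. If $g|_\Gamma$ has a nondegenerate maximum at $b$, then $u_0+\varepsilon g$ has a nondegenerate local maximum tending to $b$ as $\varepsilon\downarrow0$. Indeed, eliminating the transverse variables by the implicit function theorem leaves a constant plus $\varepsilon g|_\Gamma+O(\varepsilon^2)$ in $C^2$.

Throughout, $P(t)=\prod_{j=3}^{k+2}(t-j)$. Proposition 3 follows from the next three lemmas.

**Lemma 2.** *Traps exist for $d=2$ and every $k\ge3$.*

**Proof.** Let $v=\frac32-(x-1)^2-(y-1)^2$. The axes cut the disc $\{v>0\}$ into three convex pieces. On each piece, $\log(x^2y^2v)$ has negative definite Hessian and attains its maximum. At these maxima, $v=x(x-1)=y(y-1)$. The two with a negative coordinate lie on $x+y=1$, and the third has $x,y>1$. So they are not collinear.

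Set
$$u_0=(xy-\eta)^2R(x)^2v,\qquad R(x)=\prod_{i=1}^{k-3}(1-x/L_i),$$
with $\eta>0$ small and the $L_i$ distinct and large. Then $u_0$ has degree $2k$, and it still has three noncollinear nondegenerate maxima in the disc. Where $v<0$, the hyperbola $xy=\eta$ and the lines $x=L_i$ are ridges, away from their intersections.

Let $g=-P(x)^2-P(y)^2$. On each line it has the $k$ nondegenerate maxima $(L_i,j)$, $3\le j\le k+2$. On the hyperbola it has $2k$ nondegenerate maxima near the points $(j,0)$ and $(0,j)$. There is one more near the origin, at $s\approx-1$, because
$$g(\sqrt\eta\,s,\sqrt\eta/s)=g(0,0)+\alpha\sqrt\eta\,(s+1/s)+O(\eta),\qquad\alpha=-2P(0)P'(0)>0.$$
All these points lie on the ridges. Together with the three maxima in the disc, they form a set $A$ that is a limit of sets of nondegenerate maxima of $u_0+\varepsilon g$. It remains to show that $A$ is norming.

Let $f\in\mathcal P$ be nonnegative and vanish on $A$. The polynomial $x^{2k}f(x,\eta/x)$ has degree at most $4k$ and $2k+1$ double zeros. So $f$ vanishes on the hyperbola, and nonnegativity makes it divisible by $(xy-\eta)^2$. The quotient has degree at most $2k-4$ and $k$ double zeros on each line $x=L_i$, so it is divisible by $R^2$. What remains is a nonnegative polynomial of degree at most two with three noncollinear zeros. It is zero. ∎

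**Lemma 3.** *A trap exists for $d=3$ and $k=2$.*

**Proof.** Put $\pi_0=|x|^2-1$, $\pi=(\pi_1,\pi_2,\pi_3)=(x_2x_3,x_3x_1,x_1x_2)$, and
$$f^*=\pi_0^2+60|\pi|^2-72x_1x_2x_3.$$
Let $A$ consist of the six points $\pm e_i$ and the four points $\sigma/3$, where $\sigma\in\{\pm1\}^3$ and $\sigma_1\sigma_2\sigma_3=1$.

Both $f^*$ and $\nabla f^*$ vanish on $A$. At $e_1$, the quadratic Taylor term is $4h_1^2+60(h_2^2+h_3^2)-72h_2h_3$. At $(1,1,1)/3$, the Hessian has diagonal entries $224/9$ and off-diagonal entries $32/9$. By symmetry, all the Hessians $H_a$, $a\in A$, are positive definite.

*Claim. If $w\in\mathcal P$ has zero gradient on $A$ and vanishes at the points $\pm e_i$, then*
$$w=\alpha\pi_0^2+b|\pi|^2+cx_1x_2x_3\qquad\text{with }24\alpha=4b+3c.$$

Split $w$ according to its parity in each coordinate. Each component vanishes, together with its gradient, at the points $\pm e_i$.

- The components odd in exactly one coordinate are zero.
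- The component odd in $x_2,x_3$ is a combination of $\pi_0\pi_1$ and $\pi_2\pi_3$, and similarly for the other pairs.
- The component odd in all coordinates is a multiple of $x_1x_2x_3$.
- The even component agrees with $w(0)\pi_0^2$ on the axes, so it is a combination of $\pi_0^2,\dots,\pi_3^2$.

Thus $w=\alpha\pi_0^2+2\pi_0\,\beta\cdot\pi+\pi^\top C\pi+cx_1x_2x_3$ with $C$ symmetric.

At $\sigma/3$ we have $\pi_0=-\frac23$, $\pi=\frac\sigma9$, $\nabla\pi_0=\frac23\sigma$ and $\nabla\pi_i=\frac13(\sigma_i\sigma-e_i)$. The equation $\nabla w(\sigma/3)=0$ becomes
$$-\tfrac23\beta+\tfrac19C\sigma=\left(\tfrac23\alpha-\tfrac1{12}c-\tfrac19\beta\cdot\sigma\right)\sigma.$$
The four vectors $\sigma$ have mean zero and second moment matrix $I$. Averaging gives $\beta=0$, and then $C=(6\alpha-\frac34c)I$. This proves the claim.

Such a $w$ takes the same value $(12\alpha+b+c)/27$ at all four points $\sigma/3$. In particular, the only quartics vanishing together with their gradient on $A$ are the multiples of $f^*$.

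Now $-f^*+\varepsilon\pi_1$ has nondegenerate maxima
$$a_\varepsilon=a+\varepsilon H_a^{-1}\nabla\pi_1(a)+O(\varepsilon^2),\qquad a\in A.$$
Suppose that along a sequence $\varepsilon\to0$, a nonzero nonnegative $f^\varepsilon\in\mathcal P$ vanishes on them. Its gradient vanishes there too. The linear map recording values and gradients at the points $a_\varepsilon$ is within $O(\varepsilon)$ of a map with kernel $\mathbb Rf^*$. After scaling, we therefore have $f^\varepsilon=f^*+\varepsilon h^\varepsilon$ with $h^\varepsilon$ bounded.

A limit point $h$ of $h^\varepsilon$ satisfies $h=0$ and $\nabla h=-\nabla\pi_1$ on $A$. The claim then applies to $w=h+\pi_1$. But $w(\sigma/3)=\sigma_1/9$ depends on $\sigma$, a contradiction. ∎

**Lemma 4.** *For $k\ge2$, a trap in dimension $d$ yields a trap in dimension $d+1$.*

**Proof.** Let $u$ be a trap with norming set $A$. The lines $\{a\}\times\mathbb R$, $a\in A$, are ridges of $(x,y)\mapsto u(x)$. Let $g(x,y)=-P(y)^2+\eta x_1^2y$. For small $\eta$, the function $g(a,\cdot)$ has a set $Z_a$ of $k$ nondegenerate maxima, whose sum is
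$$s(a)=\text{const}+\eta\,a_1^2\sum_{P(z)=0}\frac1{2P'(z)^2}+O(\eta^2).$$
The set $A$ lies on no quadric, because the square of a quadric belongs to $\mathcal P$. Hence, for small $\eta\neq0$, $s$ is not the restriction to $A$ of an affine function.

Let $f\ge0$ have degree at most $2k$ and vanish on $\bigcup_a\{a\}\times Z_a$. Then $f(a,y)=c\prod_{z\in Z_a}(y-z)^2$, where $c$ is the coefficient of $y^{2k}$ in $f$. The coefficient of $y^{2k-1}$ is affine in $x$ and equals $-2c\,s$ on $A$. Thus $c=0$. Every slice $f(\cdot,y)$ now vanishes on $A$, so $f=0$. Therefore $u+\varepsilon g$ is a trap for small $\varepsilon>0$. ∎

**Proof of Theorem 1(b).** Let $u$ be a trap with norming set $A$, and let $\nu_A$ be the uniform measure on $A$. The points of $A$ are not all global maxima, since otherwise $\max u-u$ would vanish on $A$. So $u(b)>\int u\,d\nu_A$ for some $b$.

The polynomial $u(b+x/R)$ is again a trap, and its integral against $\nu_p$ tends to $u(b)$ as $R\to\infty$. After this affine change we may assume
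$$\int u\,d\nu_A<\int u\,d\nu_p.\tag{4}$$

Since $A$ is norming, $\boldsymbol\mu(\nu_A)\in\mathcal M$. Let $K\subset\mathcal M$ be a closed ball around it. Let $Y$ distribute $N$ particles as evenly as possible over $A$, and put $G(X)=\int u\,d\nu_X$. For large $N$, $F(Y)$ is interior to $K$ and $G(Y)<\int u\,d\nu_p$.

Choose a closed ball $B\subset F^{-1}(K)$ around $Y$ on which $Y$ is the only maximizer of $G$. Consider the nonempty open set of interior points $X_0$ of $B$ with $G(X_0)>\max_{\partial B}G$ and $\det D(X_0)\ne0$. By (2), $G(X_t)$ increases, so the trajectory never reaches $\partial B$. Hence $G(X_t)\le G(Y)<\int u\,d\nu_p$ for all $t<T$. By (2) again, $T<\infty$. ∎

## D Breakdown from Smooth Sources

The ratio $k^{-d}\binom{2k-1+d}{d}$ equals $\prod_{j=1}^d\frac{2+(j-1)/k}{j}$. Each factor is nonincreasing in $k$, and is at most one for $j\ge3$ and $k\ge2$. At $(d,k)=(7,2)$ the product is $120/128$. This verifies the range stated in Theorem 2.

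**Lemma 5 (Maxima Determine the Critic).** *Under the hypothesis of Theorem 2, there is $u\in\mathcal P$ with a set $A$ of $k^d$ nondegenerate local maxima, not all of the same height, such that $\ker D(\nu_A)=\mathbb R\boldsymbol u$.*

**Proof.** For small $\varepsilon>0$, all real polynomials in $\mathcal P$ sufficiently near $-\sum_jP(x_j)^2+\varepsilon x_1$ have $k^d$ such maxima. A real open set lies in no proper complex algebraic subset. So it suffices to prove that a generic complex $u$ is determined, up to scaling and constants, by any $k^d$ of its critical points.

Let $\mathcal U$ be the Zariski open set of complex polynomials of degree $2k$ whose critical points are nondegenerate and whose leading form has no nonzero critical point. The $(2k-1)^d$ critical points form a covering of $\mathcal U$.

*The monodromy is the full symmetric group.* Gradients can be prescribed freely at two distinct points. Hence the triples $(u,a,b)$ with $a\ne b$ and $\nabla u(a)=\nabla u(b)=0$ form a vector bundle over a connected base. Its Zariski open part over $\mathcal U$ is connected, so the monodromy is 2-transitive.

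Next take $u=x_1^3+x_2^2+\dots+x_d^2+h$, with $h$ a generic form of degree $2k$. For $b\ne0$ the map $h\mapsto\nabla h(b)$ is onto. By Sard's theorem, the nonzero critical points of $u$ are therefore nondegenerate. As $t$ circles zero, the two critical points of $u-tx_1$ near the origin are exchanged, and the others are fixed. A 2-transitive group containing a transposition is the full symmetric group.

*Uniform position.* It follows that the covering by ordered $j$-tuples of distinct critical points is irreducible. So for generic $u$, every $j$ critical points impose the same number $c_j$ of linear conditions on polynomials of degree at most $2k-1$.

The partial derivatives of $u$ vanish at these points, so $c_j<\binom{2k-1+d}{d}\le k^d$. Hence $c_{j+1}=c_j$ for some $j<k^d$. A polynomial of degree at most $2k-1$ that vanishes at $k^d$ critical points thus vanishes at all of them.

*Rigidity.* Max Noether's theorem states that if $d$ hypersurfaces meet transversally in $\mathbb{CP}^d$, every form vanishing on their intersection lies in the ideal of their equations. Apply it to the homogenized partial derivatives of $u$. If $f$ has degree at most $2k$ and $\nabla f$ vanishes at $k^d$ critical points, we obtain $\nabla f=L\nabla u$ for a constant matrix $L$.

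Then $L\nabla^2u(x)$ is symmetric for all $x$. For generic $u$ this linear condition forces $L$ to be scalar. By semicontinuity of rank, it is enough to check one example. For $u=|x|^2+\sum x_j^3+(\sum x_j)^4$, the three homogeneous parts successively force $L$ to be symmetric, diagonal and scalar. ∎

**Proof of Theorem 2.** Take $u$ and $A$ from Lemma 5. The heights differ, so the rescaling used above gives (4). Choose disjoint closed balls $B_a$ around the points $a\in A$, such that $a$ is the only maximizer of $u$ on $B_a$ and $\nabla u$ points strictly inward on $\partial B_a$.

For a probability measure $\nu$ on $\bigcup_a B_a$, set
$$\Delta(\nu)=\sum_a\int_{B_a}(u(a)-u)\,d\nu,\qquad\boldsymbol w(\nu)=\operatorname{adj}\big(D(\nu)\big)\big(\boldsymbol\mu_p-\boldsymbol\mu(\nu)\big).$$
The vector $\boldsymbol w(\nu)$ is weakly continuous in $\nu$. It is a positive multiple of the Sobolev critic whenever $D(\nu)$ is invertible. By Lemma 5, $\operatorname{adj}D(\nu_A)$ is a positive multiple of $\boldsymbol u\boldsymbol u^\top$. By (4), $\boldsymbol w(\nu_A)$ is therefore a positive multiple of $\boldsymbol u$.

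As $\varepsilon\to0$, the conditions
$$\Delta(\nu)\le\varepsilon,\qquad|\nu(B_a)-k^{-d}|\le\varepsilon\quad\text{for all }a\tag{5}$$
force $\nu\to\nu_A$ weakly. Fix $\varepsilon$ so small that (5) has two consequences: the gradient of $w(\nu)$ points strictly inward on every $\partial B_a$, and $\sum_a\nu(B_a)u(a)<\int u\,d\nu_p$.

Start from any $\nu_0$ with invertible KDGE that satisfies (5) and is compactly supported in the interiors of the balls. Until a point first reaches a boundary, the masses of the balls are constant and $\int u\,d\nu_t$ increases by (2). So $\Delta(\nu_t)$ decreases and (5) persists. At a first contact the velocity would point strictly inward, which is impossible. Hence
$$\int u\,d\nu_t\le\sum_a\nu_0(B_a)u(a)<\int u\,d\nu_p\qquad\text{for all }t<T,$$
and (2) gives $T<\infty$.

Finally, choose a smooth density with mass $k^{-d}$ in the interior of each $B_a$, supported where $u(a)-u\le\varepsilon$. It satisfies (5) and has invertible KDGE. For $N\ge m$ samples, the empirical KDGE is almost surely invertible. By Hoeffding's inequality, the empirical measure satisfies (5) with probability at least $1-2k^de^{-2\varepsilon^2N}$. ∎

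## E Fourier Features

**Proof of Theorem 3.** Testing with $g=1+\cos(kx+\phi)$ for a suitable phase gives $\kappa(\nu_p)\ge2k$. So $N>m$, and Proposition 1 applies.

Suppose a generic trajectory breaks down, with limit $X^*$ and feature $u$. By Lemma 1, $1\le|M(u)|\le k$. Hence
$$g(x)=\prod_{a\in M(u)}\big(1-\cos(x-a)\big)$$
is nonconstant, nonnegative, and of degree at most $k$.

The strays sit at distinct strict local minima of $u$. Between any two of them there is a local maximum. Each arc of the complement of $M(u)$ therefore contains at most one stray. Since $g$ vanishes at the ends of each arc,
$$\sum_ig(x_i^*)\le\frac12\int|g'|\,dx.$$
On the other hand, (2) and the hypotheses give
$$\sum_ig(x_i^*)=Ne^{-T}\int g\,d\nu_{X_0}+N(1-e^{-T})\int g\,d\nu_p>\frac12\int|g'|\,dx.$$
This contradiction proves convergence.

For the remaining assertions, let $g\ge0$ be any trigonometric polynomial of degree at most $k$. Bernstein's inequality in $L^1$ states that $\int|g'|\le k\int g$; see [20, (6)]. If all gaps are at most $1/k$, integrating over the Voronoi cells of the particles gives
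$$\int|g'|\,dx\le k\int g\,dx\le\sum_ig(x_i)+\frac12\int|g'|\,dx.$$
Hence $\kappa(\nu_{X_0})\le N$.

A target density bounded below by $\alpha$ has $\kappa(\nu_p)\le k/(2\alpha)$, again by Bernstein's inequality. For the source, divide the circle into $13k$ equal arcs. If each contains a sample, all gaps are below $1/k$. The probability that some arc is empty is at most $13k\exp(-2\pi\alpha N/(13k))$, which gives the stated sample size. ∎
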